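# A Short Proof of Prescribed Performance for Rigid-Body Formations on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Nikou, Verginis and Dimarogonas on distance and orientation formation control of rigid bodies with unknown second-order dynamics. The protocol and the hypotheses are theirs: the graph is a tree, the model is continuous, the disturbances are bounded, the errors start inside their performance bounds, and the Euler-angle singularity is not reached. We show that the bounds hold for all time, using one scalar identity and one completed square. No transformed error system, rank computation or eigenvalue estimate for the graph is needed. The original theorem also asserts that all closed-loop signals are bounded. We prove this when the positions and the Euler-angle Jacobians are bounded, two facts that the original proof uses without establishing them. Two examples show that the assertion can fail if either is omitted.

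## 1. Introduction

Formation control asks a team of agents to reach given relative configurations by local feedback (Oh et al., 2015). Prescribed performance control (Bechlioulis and Rovithakis, 2008, 2014) adds the requirement that each error stay between bounds chosen in advance, and meets it without knowledge of the model. Nikou et al. (2016) applied this method to the distances and relative orientations of rigid bodies on a tree. Their main theorem is the subject of this paper.

The original proof rewrites the closed loop in normalized errors and carries out two Lyapunov estimates. The first depends on the smallest eigenvalue of a state-dependent matrix $P(x)$. This matrix is shown to be positive definite by a rank argument and a lemma on incidence matrices (Dimarogonas and Johansson, 2008). The extension to $SE(3)$ by Verginis et al. (2019) keeps the incidence-matrix lemma, and Mehdifar et al. (2019) use its analogue for rigidity matrices. More recently, Schaa et al. (2026) treated higher-order agents with a different controller, anchoring the tree to a virtual leader. Bautista Villar et al. (2026) studied planar gradient flows on trees in edge coordinates, again through a smallest eigenvalue.

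Our proof does not estimate a gradient from below. It exhibits a motion of bounded speed along which the barrier function would decay exponentially, and compares the actual motion with it by completing a square. On a tree, this motion is written down edge by edge. The same comparison handles the velocity loop.

Several ingredients are known. Treating the configuration before the velocity, and concluding by continuation, follows Bechlioulis and Rovithakis (2014) and Nikou et al. (2016). Feedback of this type has been interpreted through barrier functions by Namerikawa et al. (2024) and Lanza et al. (2025). Perturbed gradient flows on open sets were studied by Sontag (2021), and the completed square is the usual nonlinear damping estimate (Krstić et al., 1995). That the edge vectors of a tree can be assigned freely is standard, and is also used by Bautista Villar et al. (2026). Our contribution is to replace the original stability analysis by identity (2) and the comparison velocity (10).

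The performance bounds are obtained under the original hypotheses. The original boundedness assertion is false if read literally, so we state it with the conditions it needs on an infinite horizon. These conditions include the case that the original proof treats.

Section 2 contains the two tools, and Section 3 the model. Section 4 recalls the protocol and proves the theorem. Section 5 gives the two examples, and Section 6 concludes.

## 2. Notation and Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$. For a function $F(\zeta,t)$, the gradient in $\zeta$ is $\nabla F$, and the derivative along a curve $\zeta(t)$ is $\dot F$. We write $A\succeq\alpha I$ if $\eta^\top A\eta\ge\alpha\|\eta\|^2$ for all $\eta$. Angles are followed continuously as real numbers. When we speak of their boundedness, they are regarded as points of the torus.

### 2.2 Prescribed Performance Control

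A *performance function* has the form $\rho(t)=(\rho_0-\rho_\infty)\exp(-lt)+\rho_\infty$, with $\rho_0\ge\rho_\infty>0$ and $l>0$. Thus $\rho$, $1/\rho$ and $\dot\rho$ are bounded for $t\ge0$. Given $a,b>0$, a scalar error $e$ is required to satisfy $-a\rho<e<b\rho$. On this region, define

$$
\xi=\frac e\rho,\qquad \varepsilon(\xi)=\ln\frac{1+\xi/a}{1-\xi/b},\qquad U(e,t)=\tfrac12\varepsilon(\xi)^2. \tag{1}
$$

We call $U$ the *barrier* of $e$. An upper bound on $U$ confines $\xi$ to a compact subset of $(-a,b)$.

Since $\partial_eU=\varepsilon\varepsilon'/\rho$ and $\partial_tU=-\dot\rho\,\xi\,\partial_eU$, we have

$$
U+\partial_tU=\beta\,\partial_eU,\qquad \beta=\frac{\rho\,\varepsilon}{2\varepsilon'}-\dot\rho\,\xi. \tag{2}
$$

*The factor $\beta$ is bounded on the whole region.* Indeed, $\varepsilon/\varepsilon'=(a+\xi)(b-\xi)\,\varepsilon(\xi)/(a+b)$ tends to zero at both ends of $(-a,b)$, because $s\ln s\to0$ as $s\downarrow0$.

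### 2.3 Dynamical Systems

We use the basic existence and continuation theorem (Hartman, 1964, Chapter II, Theorems 2.1 and 3.1). If $H$ is continuous on an open set $\mathcal D$, then $\dot\zeta=H(t,\zeta)$ has a maximal solution through each point of $\mathcal D$. If a maximal solution ends at a finite time, its graph leaves every compact subset of $\mathcal D$.

**Lemma 1.** *Let $F(\zeta,t)$ be $C^1$, and let $\zeta(t)$, $0\le t<T\le\infty$, be a $C^1$ curve in its domain. Suppose that, along the curve,*

$$
\dot\zeta=-A\nabla F+f,\qquad F+\partial_tF\le\sigma^\top\nabla F, \tag{3}
$$

*where $f(t)$ and $\sigma(t)$ are bounded and $A(t)\succeq\alpha I$ for a constant $\alpha>0$. Then $F$ is bounded above along the curve.*

*Proof.* With $c=\sup\|f+\sigma\|$,

$$
\dot F+F\le(\dot\zeta+\sigma)^\top\nabla F\le-\alpha\|\nabla F\|^2+c\|\nabla F\|\le\frac{c^2}{4\alpha}.
$$

Multiplying by $\exp(t)$ and integrating gives $F\le\max\{F(\zeta(0),0),\,c^2/(4\alpha)\}$. ∎

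The second condition in (3) says that motion with velocity $-\sigma$ would give $\dot F\le-F$.

## 3. Problem Formulation

### 3.1 System Model

Agent $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R^3$, Euler angles $q_i=(\phi_i,\theta_i,\psi_i)$, configuration $x_i=(p_i,q_i)$ and velocity $v_i=(\dot p_i,\omega_i)$. Its dynamics are

$$
\dot x_i=J_i(x_i)v_i,\qquad M_i(x_i)\dot v_i+C_i(x_i,\dot x_i)v_i+g_i(x_i)+w_i(x_i,\dot x_i,t)=u_i, \tag{4}
$$

where $J_i=\operatorname{diag}(I_3,J_q(q_i))$ and

$$
J_q(q)^{-1}=\begin{bmatrix}1&0&-\sin\theta\\0&\cos\phi&\sin\phi\cos\theta\\0&-\sin\phi&\cos\phi\cos\theta\end{bmatrix}.
$$

The unknown terms $M_i,C_i,g_i,w_i$ are continuous and $2\pi$-periodic in the angles. The inertia matrix $M_i$ is positive definite, and $w_i$ is bounded. Omitting the index $i$ denotes the stacked vector or block-diagonal matrix.

**Assumption 1.** The pitch angles satisfy $|\theta_i|<\pi/2$ and do not reach $\pm\pi/2$ in finite time, even as a limit.

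This is the original requirement that $|\theta_i(t)|<\pi/2$ for all $t\ge0$, phrased for a solution not yet known to be global. It makes $J$ bounded on bounded time intervals.

### 3.2 Problem Statement

The agents interact over a fixed undirected graph. Edge $k$ joins agents $\ell_k$ and $m_k$, and we put $z_k=p_{\ell_k}-p_{m_k}$.

**Assumption 2.** The graph is a tree.

Each edge carries a desired relative orientation $q_{k,\rm des}$ and three lengths $0<d_{k,\rm col}<d_{k,\rm des}<d_{k,\rm con}$. These are the collision distance, the desired distance and the sensing range. We assume that

$$
d_{k,\rm col}<\|z_k\|<d_{k,\rm con} \tag{5}
$$

holds at $t=0$. The task is to preserve (5) while keeping the distance and orientation errors within prescribed bounds.

## 4. Problem Solution

### 4.1 Errors and Performance Functions

The errors of edge $k$ are

$$
e_k^p=\|z_k\|^2-d_{k,\rm des}^2\in\mathbb R,\qquad e_k^q=q_{\ell_k}-q_{m_k}-q_{k,\rm des}\in\mathbb R^3.
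$$

Set $C_{k,\rm col}=d_{k,\rm des}^2-d_{k,\rm col}^2$ and $C_{k,\rm con}=d_{k,\rm con}^2-d_{k,\rm des}^2$. Choose performance functions with $\rho_k^p(0)=1$ and $\rho_k^q(0)>\max_n|e^q_{k,n}(0)|$. The prescribed bounds are

$$
-C_{k,\rm col}\,\rho_k^p<e_k^p<C_{k,\rm con}\,\rho_k^p,\qquad |e^q_{k,n}|<\rho_k^q\quad(n=1,2,3). \tag{6}
$$

They hold at $t=0$. They imply (5), because $\rho_k^p\le1$.

### 4.2 Control Design

**Step I.** Let $U_k^p$ and $U^q_{k,n}$ be the barriers (1) associated with (6), and let $V_1(x,t)$ be their sum. The reference velocity is

$$
v_{\rm des}=-J^{-1}\nabla V_1. \tag{7}
$$

Explicitly, edge $k$ contributes the vector $\big(2z_k\,\partial_eU_k^p,\ (\partial_eU^q_{k,n})_{n=1}^3\big)$ to block $\ell_k$ of $\nabla V_1$, and its negative to block $m_k$.

**Step II.** Put $e^v=v-v_{\rm des}$. For each of its $6N$ components, choose a performance function such that

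$$
|e_j^v|<\rho_j^v \tag{8}
$$

holds at $t=0$. Let $V_2(e^v,t)$ be the sum of the barriers associated with (8). With arbitrary gains $\gamma_i>0$ and $\Gamma=\operatorname{diag}(\gamma_iI_6)$, the control is

$$
u=-\Gamma\nabla V_2. \tag{9}
$$

**Remark 1.** Formulas (7) and (9) are equations (20) and (23) of Nikou et al. (2016), whose signal $r$ is $\varepsilon'$. The sign of $e_k^q$ is the one used in their equations (8b) and (20). Their agent-wise formula (19) halves the translational part of (7). The proof below covers that version too, with $A=\operatorname{diag}(\frac12I_3,I_3,\dots,\frac12I_3,I_3)$ in Phase A.

### 4.3 Stability Analysis

For boundedness on an infinite horizon, we use two conditions on a solution.

- **(B1)** $\inf_{t\ge0}\cos\theta_i(t)>0$ for every $i$. Equivalently, $J$ is bounded.
- **(B2)** The positions stay in a set $W\subseteq\mathbb R^3$ such that $M_i,M_i^{-1},C_i,g_i$ are bounded when $p_i\in W$ and $\dot x_i$ ranges over any bounded set.

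By continuity, (B2) holds if the positions are bounded. It also holds if $M_i,C_i,g_i$ do not depend on $p_i$.

**Theorem 1.** *Consider the system (4) under the protocol (7), (9), with (6) and (8) satisfied at $t=0$. Under Assumptions 1 and 2, every maximal solution has the following properties.*

*(i) It exists for all $t\ge0$ and satisfies (5), (6) and (8). All closed-loop signals are bounded on bounded time intervals.*

*(ii) If (B1) and (B2) hold, then all errors and transformed errors $\varepsilon$, as well as $z,\dot x,v,\dot v,v_{\rm des},\dot v_{\rm des}$ and $u$, are bounded on $[0,\infty)$. In particular, if $J$ and $p$ are bounded, then so are all closed-loop signals.*

*Proof.* The closed-loop vector field is continuous on the set $\mathcal D$ of points $(t,x,v)$ that satisfy (6), (8) and $|\theta_i|<\pi/2$. We make $\mathcal D$ open by freezing the time dependence for $t<0$. Take a maximal solution, defined on $[0,\tau)$.

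Fix $T\le\tau$, allowing $T=\infty$ only when (B1) and (B2) hold. Below, "bounded" means bounded on $[0,T)$. The matrix $J$ is bounded by Assumption 1 or (B1). Since the solution lies in $\mathcal D$, the error $e^v$ is bounded and (5) holds.

**Phase A: the configuration.** By (4) and (7),

$$
\dot x=-\nabla V_1+Je^v,
$$

and $Je^v$ is bounded. Let $\beta_k^p\in\mathbb R$ and $\beta_k^q\in\mathbb R^3$ be the factors in (2) for the errors of edge $k$. Define $\sigma_1,\dots,\sigma_N\in\mathbb R^6$ by

$$
\sigma_1=0,\qquad \sigma_{\ell_k}-\sigma_{m_k}=\Big(\frac{\beta_k^p\,z_k}{2\|z_k\|^2},\ \beta_k^q\Big). \tag{10}
$$

In a tree, exactly one path leads from agent 1 to each other agent, so (10) has a solution. It is bounded because $\|z_k\|>d_{k,\rm col}$. Moving $x$ with velocity $\sigma$ changes each scalar error at its own rate $\beta$. Summing (2) over these errors therefore gives

$$
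\sigma^\top\nabla V_1=\sum\beta\,\partial_eU=V_1+\partial_tV_1.
$$

By Lemma 1 with $A=I$, the function $V_1$ is bounded.

Consequently, the normalized edge errors $\xi$ stay in compact subsets of their intervals. By Step I, $\nabla V_1$ is a smooth function of $(z,\xi,\rho)$, and these arguments stay in a compact subset of its domain. Hence $\nabla V_1$ and $\dot x$ are bounded. Then $\dot z$, $\dot\xi$ and $\frac{d}{dt}\nabla V_1$ are bounded too. The entries of $J^{-1}$ are trigonometric polynomials, so $v_{\rm des}$, $\dot v_{\rm des}$ and $v$ are bounded.

**Phase B: the velocity.** By (4) and (9),

$$
\dot e^v=-M^{-1}\Gamma\,\nabla V_2+f,\qquad f=-M^{-1}(Cv+g+w)-\dot v_{\rm des}.
$$

The terms $M,M^{-1},C,g$ are bounded. For $T<\infty$, this follows from continuity, since the bound on $\dot x$ also bounds $x$. For $T=\infty$, it is (B2). Thus $f$ is bounded, and $M^{-1}\Gamma=\operatorname{diag}(\gamma_iM_i^{-1})\succeq\alpha I$ for some $\alpha>0$.

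By (2), the vector $\sigma$ of the factors $\beta$ of the velocity errors satisfies $V_2+\partial_tV_2=\sigma^\top\nabla V_2$. Lemma 1 shows that $V_2$ is bounded. The normalized velocity errors therefore stay in a compact subset of $(-1,1)$, and $u$ and $\dot v$ are bounded.

If $\tau$ were finite, the choice $T=\tau$ would confine $(t,x,v)$ to a compact subset of $\mathcal D$, contrary to Section 2.3. Hence $\tau=\infty$. Finite values of $T$ now give (i), and $T=\infty$ gives (ii). ∎

**Remark 2.** Phase B of the original proof takes $J$ and $p$ to be bounded, independently of the length of the time interval. That is the case in the last sentence of (ii). However, Assumption 1 gives no uniform pitch margin, and (6) constrains only relative positions. Section 5 shows that neither bound follows from the original hypotheses.

**Remark 3.** The argument does not need the matrix $P=(\partial e/\partial x)(\partial e/\partial x)^\top$ of the original proof to be nonsingular. To see this, impose orientation bounds on additional edges that close cycles, and add their barriers to $V_1$. Suppose that these bounds hold initially and that $q_{k,\rm des}=q^*_{\ell_k}-q^*_{m_k}$ on all edges, for some $q^*$. Then $P$ is singular.

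For the orientation errors, $\beta/e=\varepsilon/(2\xi\varepsilon')-\dot\rho/\rho$ is bounded above by some constant $\kappa$, and $e\,\partial_eU\ge0$. Replace the angular part of $\sigma_i$ by $\kappa(q_i-q_i^*-q_1+q_1^*)$. This is bounded, being $\kappa$ times a signed sum of errors along a path. It changes each orientation error at the rate $\kappa e$, so the inequality in (3) holds and the rest of the proof is unchanged. For funnel coupling of relative-degree-one agents on graphs with cycles, see Lee et al. (2021).

## 5. Examples

In both examples, $N=2$, $M_i=I_6$, $C_i=0$ and $q_{1,\rm des}=0$. The agents share one gain $\gamma$, and all velocity errors share one performance function $\rho$, with barrier $U$. The agents move in exact formation, so $v_{\rm des}=0$ and $e^v=v$.

**Example 1 (unbounded positions and inputs).** Let $w_i=0$ and $g_i=(0,0,-p_{i,3},0,0,0)$. The closed loop is smooth. The states with

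$$
p_1=(d_{1,\rm des},0,y),\qquad p_2=(0,0,y),\qquad q_i=0,\qquad v_i=(0,0,\dot y,0,0,0)
$$

form an invariant set, on which

$$
\ddot y=y+u_{i,3},\qquad u_{i,3}=-\gamma\,\partial_eU(\dot y,t).
$$

Assumptions 1 and 2 and condition (B1) hold. By Theorem 1(i), the solution is global and $|\dot y|<\rho_0$.

Choose $\delta\in(0,\rho_\infty)$ so small that $\gamma\,\partial_eU(\delta,t)<1$ for all $t\ge0$. Start with $y(0)=1$ and $\delta<\dot y(0)<\rho_0$. At a first time with $\dot y=\delta$, we would have $y\ge1$ and hence $\ddot y>0$, which is impossible. Therefore $y(t)\ge1+\delta t$. If $u$ were bounded, then $\ddot y\to\infty$, contradicting $|\dot y|<\rho_0$. Both $p$ and $u$ are thus unbounded, and (B2) cannot be omitted from (ii).

With the constant force $g_i=(0,0,-1,0,0,0)$, the same argument still gives $y(t)\ge1+\delta t$. So $p$ cannot be added to the list in (ii).

**Example 2 (unbounded Euler rates).** Let $g_i=0$, and keep the positions fixed at the desired distance. Write $R_1,R_2,R_3$ for the rotations about the coordinate axes. Give both agents the attitude

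$$
R(t)=R_1(\chi(t))\,R_2(\delta t),\qquad \chi(t)=\delta\exp(-t),\qquad 0<\delta<\min\{1,\rho_\infty/2\}.
$$

Each component of the body angular velocity $\omega$ is at most $\delta$ in magnitude, and $\dot\omega$ is bounded. The control (9) is therefore bounded along this motion. The motion solves (4) for the bounded continuous disturbance $w_i(t)=u_i(t)-\dot v_i(t)$.

The Euler angles associated with $J_q$ satisfy $R=R_3(\psi)R_2(\theta)R_1(\phi)$. Comparing first columns gives

$$
(\cos\theta\cos\psi,\ \cos\theta\sin\psi,\ -\sin\theta)=(\cos\delta t,\ \sin\chi\sin\delta t,\ -\cos\chi\sin\delta t).
$$

Hence $|\sin\theta|\le\cos\chi<1$, and Assumption 1 holds. Condition (B2) holds as well. At the times when $\cos\delta t=0$, however, $|\dot\psi|=\delta/\sin\chi\ge\exp(t)$. The signal $\dot x$ is unbounded, so (B1) cannot be omitted from (ii).

## 6. Conclusions and Future Work

On a tree, and as long as the Euler-angle singularity is avoided, the performance guarantee of Nikou et al. (2016) follows from identity (2), the comparison velocity (10) and Lemma 1. The same argument gives the uniform bounds of Theorem 1(ii) under (B1) and (B2). A natural next question is which distance constraints on graphs with cycles admit a bounded comparison velocity.
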